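\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bfE}{\mathbf E}
\newcommand{\bfH}{\mathbf H}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\bd}{\mathbf d}
\newcommand{\bg}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\vcurl}{\operatorname{\mathbf{curl}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The absorption threshold for weak scalability of a PML Schwarz iteration
for Maxwell's equations in loaded waveguides}
\author{Claude}
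\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a homogeneous isotropic waveguide, the one-level Schwarz method for Maxwell's
equations reduces to its scalar counterpart, and little absorption is needed to
make it weakly scalable. We determine how far this extends to fillings that are
anisotropic or vary over the cross-section. We study the stationary iteration at
the continuous level, with overlap $\delta$, perfectly matched layers (PMLs) of
width $\ell$ and strength $\sigma$, and wave number $k_r+\imath k_d$. The filling
is non-magnetic, and its real permittivity lies between $\eps_->0$ and $\eps_+$
and has the axis of the guide as a principal direction. The absorption that
guarantees weak scalability over this class is
\[
k_d=\frac{2\sigma\ell}{2\ell+\delta}
\left(\frac{\eps_+^{1/4}-\eps_-^{1/4}}{\eps_+^{1/4}+\eps_-^{1/4}}\right)^{2}k_r,
\]
up to an exponentially small error as $k_r\to\infty$. For the Helmholtz equation,
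an absorption of order $1/k_r$ is enough. The lower bound comes from an explicit
mode of a rectangular guide filled with a biaxial crystal, and the upper bound
from a sharp dispersion relation that holds for all modes of all these guides.
For isotropic fillings with values in $[1/2,2]$ and bounded $C^{0,\alpha}$ norm,
$0<\alpha\le1$, the worst-case threshold in the range $k_d\le k_r$ is of order
$k_r^{1-2\alpha}$.

\medskip\noindent
\textbf{Keywords} Maxwell's equations $\cdot$ Schwarz methods $\cdot$ Weak
scalability $\cdot$ Loaded waveguides $\cdot$ Backward modes $\cdot$ Perfectly
matched layers $\cdot$ Lower bounds
\end{abstract}

\section{Introduction}

Coarse spaces for time-harmonic wave problems are expensive, so it is useful to
know when a domain decomposition method can do without one. A one-level method is
weakly scalable if its convergence does not deteriorate as subdomains of fixed
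size are added. In a waveguide with propagating modes this requires absorption,
and the question is how much.

Bootland, Dolean, Kyriakis and Pestana \cite{BDKP} studied this question in one
and two dimensions through the limiting spectrum of block Toeplitz matrices, and
Gander and Zhang \cite{GZ} compared several kinds of damping. Dolean, Tonnoir and
Tournier \cite{DTT} treated three-dimensional Maxwell waveguides of general
cross-section with constant scalar coefficients. For impedance and PML
transmission conditions, they showed that each mode is iterated exactly as a
Helmholtz mode would be. This Maxwell--Helmholtz dictionary carries scalar
scalability results over to Maxwell's equations. For variable coefficients, PML
transmission conditions are analyzed in \cite{GGGLS} for nontrapping Helmholtz
problems. The Maxwell theory of Cen, Gong, Spence and Yu \cite{CGSY} concerns
impedance conditions, and gives sufficient conditions for convergence in terms of
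impedance-to-impedance maps.

There is a known reason to doubt that the dictionary survives in a loaded guide.
Such guides can carry backward modes, whose phase and energy travel in opposite
directions \cite{CW}. These can arise from the coupling of a TE and a TM mode
with nearly equal cut-off frequencies \cite{Iba}. Backward waves are amplified by
a PML, as shown for anisotropic media by B\'ecache, Fauqueux and Joly \cite{BFJ}
and for dielectric waveguides by Loh et al.\ \cite{Loh}. A similar difficulty
occurs for the convected Helmholtz equation \cite{BBL}, for which Schwarz methods
are studied in \cite{GT}. To turn this mechanism into a scalability threshold,
one must know how far backward a damped mode can be. Smirnov and Shestopalov
\cite{SS} confine the propagation constants of guides with dielectric inclusions
to a strip, and bounds for the related problem of lossless gratings are studied
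in \cite{Fag}. We know of no earlier enclosure that is sharp in both the contrast
and the absorption.

We obtain such an enclosure by taking as unknowns the solenoidal part of the
transverse electric field and the gradient part of the rotated transverse
magnetic field. The modal problem then becomes a Hermitian quadratic pencil whose
Rayleigh quotient has its roots between the extreme refractive indices. Our
contributions are the following. The decomposition and PML parameters are fixed,
and $k_r$ is large in all but the first item.
\begin{itemize}
\item Consider non-magnetic fillings of given contrast that have the axis as a
principal direction. Every mode satisfies the dispersion relation of a
\emph{convected} Helmholtz equation, with an explicit and optimal bound on the
Mach number (Theorem~\ref{thm:disp} and Proposition~\ref{prop:crystal}).
\item Over this class, the absorption threshold for weak scalability is an
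explicit multiple of $k_r$, up to an exponentially small error. Below a smaller
multiple of $k_r$, GMRES on the interface system can stall at a relative residual
of order $\min(1,\sqrt{k_d})$ for $\min(N,e^{ck_r})$ steps on $N$ subdomains
(Theorem~\ref{thm:main}).
\item At small contrast, allowing only isotropic fillings leaves at least
$65\%$ of this threshold (Theorem~\ref{thm:iso}).
\item For isotropic fillings with values in $[1/2,2]$ and bounded $C^{0,\alpha}$
norm, the threshold in the range $k_d\le k_r$ is of order $k_r^{1-2\alpha}$
(Theorem~\ref{thm:holder}).
\end{itemize}
Thus the order $1/k_r$ that suffices for scalar waves extends to these Lipschitz
fillings, and to no rougher H\"older class. All statements concern the continuous
problem, with absorption modeled by a complex wave number. The extremal
anisotropic filling is constant, whereas our isotropic examples depend on the
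wave number.

Section~\ref{sec:modal} proves the dispersion relation and constructs the
examples. Section~\ref{sec:DD} analyzes the Schwarz iteration and derives the
thresholds. Section~\ref{sec:num} evaluates them for the parameters of
\cite{DTT}.

\section{Modes in a loaded waveguide}\label{sec:modal}

Let $\Omega=\mathbb R\times S$, where $S$ is a bounded Lipschitz domain in the
$(y,z)$ plane. We consider
\begin{equation}\label{eq:maxwell}
\nabla\times\bfE=\imath k\bfH,\qquad \nabla\times\bfH=-\imath k\eps\bfE
\quad\text{in }\Omega,\qquad \bfE\times\mathbf n=\mathbf 0\quad\text{on }\partial\Omega,
\end{equation}
with $k=k_r+\imath k_d$ and $k_r,k_d>0$.

\begin{definition}
Let $\kappa>1$. A \emph{filling of contrast $\kappa$} is a measurable real
symmetric matrix field $\eps=\diag(\eps_x,\eps_t)$ on $S$, where $\eps_t$ is the
transverse $2\times2$ block, such that $\kappa^{-2}\le\eps\le\kappa^2$. It is
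\emph{isotropic} if $\eps$ is scalar. A \emph{mode} is a nonzero solution of
\eqref{eq:maxwell}, of locally finite energy, that depends on $x$ through a factor
$e^{\imath\beta x}$. It is \emph{right-going} if $\Im\beta>0$. A right-going mode
is \emph{backward} if $\Re\beta<0$.
\end{definition}

A permittivity with $\eps_-\le\eps\le\eps_+$ is brought to this form, with
$\kappa=(\eps_+/\eps_-)^{1/4}$, by a real rescaling of $k$. We set
\begin{equation}\label{eq:notation}
\tau=\frac{\kappa-1}{\kappa+1},\qquad c_\kappa=\frac{\kappa+\kappa^{-1}}2,\qquad
s_\kappa=\frac{\kappa-\kappa^{-1}}2,\qquad
X=\frac{\Re\beta}{k_r},\qquad Y=\frac{\Im\beta}{k_d},
\end{equation}
and note that $2\tau c_\kappa=(1+\tau^2)s_\kappa$.

Drop the factor $e^{\imath\beta x}$ and write $\be=(E_y,E_z)$ and
$\bh=(H_z,-H_y)$. With $\curl\be=\partial_yE_z-\partial_zE_y$ and
$\vcurl\psi=(\partial_z\psi,-\partial_y\psi)$, system \eqref{eq:maxwell} becomes
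\begin{equation}\label{eq:comp}
\begin{aligned}
k\bh-\beta\be&=\imath\nabla E_x, & \dv\bh&=-\imath k\eps_xE_x,\\
k\eps_t\be-\beta\bh&=\imath\vcurl H_x,\qquad & \curl\be&=\imath kH_x,
\end{aligned}
\end{equation}
with $E_x\in H^1_0(S)$ and $\be\in H_0(\curl,S)$. On $V=L^2(S)^2$, let
$\mathsf C$ and $\mathsf G$ be the nonnegative self-adjoint operators of the forms
$\int_S|\curl\be|^2$ on $H_0(\curl,S)$ and $\int_S\eps_x^{-1}|\dv\bh|^2$ on
$H(\dv,S)$. Eliminating $E_x$ and $H_x$ gives the equivalent system
\begin{equation}\label{eq:trans}
k^2\eps_t\be-k\beta\bh=\mathsf C\be,\qquad k^2\bh-k\beta\be=\mathsf G\bh .
\end{equation}

\paragraph{Reduction to a quadratic pencil.}
Let $V_2=\nabla H^1_0(S)$ and let $V_1=V_2^\perp$ be the space of divergence-free
fields. The operator $\mathsf C$ vanishes on $V_2$ and has its range in $V_1$,
while $\mathsf G$ vanishes on $V_1$ and has its range in $V_2$. Denote by
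$\eps_{ij}:V_j\to V_i$ the blocks of multiplication by $\eps_t$. For
$U=(u,v)\in V_1\times V_2$ and $\zeta\in\mathbb C$, define
\[
\be_\zeta=u+\eps_{22}^{-1}(\zeta v-\eps_{21}u),\quad \bh_\zeta=\zeta u+v,\quad
\bd_\zeta=\eps_t\be_\zeta-\zeta\bh_\zeta,\quad \bg_\zeta=\bh_\zeta-\zeta\be_\zeta .
\]
Then $\bd_\zeta\in V_1$, $\bg_\zeta\in V_2$ and
$(\bd_\zeta,\bg_\zeta)=\mathsf F(\zeta)U$, where
\begin{equation}\label{eq:F}
\mathsf F(\zeta)=\begin{bmatrix}
\eps_{11}-\eps_{12}\eps_{22}^{-1}\eps_{21}-\zeta^2&\zeta\,\eps_{12}\eps_{22}^{-1}\\[2pt]
\zeta\,\eps_{22}^{-1}\eps_{21}&1-\zeta^2\eps_{22}^{-1}\end{bmatrix}.
\end{equation}
Put $\nu=\beta/k$. The $V_2$ component of the first equation in \eqref{eq:trans}
and the $V_1$ component of the second say that $(\be,\bh)=(\be_\nu,\bh_\nu)$,
where $u$ is the $V_1$ part of $\be$ and $v$ is the $V_2$ part of $\bh$. By the
two remaining components, modes correspond exactly to nonzero solutions of
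\begin{equation}\label{eq:pencil}
k^2\,\mathsf F(\beta/k)\,U=\mathsf LU,\qquad \mathsf L=\diag(\mathsf C,\mathsf G).
\end{equation}

\begin{theorem}[Dispersion relation]\label{thm:disp}
For every mode of a guide with a filling of contrast $\kappa$, there are real
numbers $\nu_1,\nu_2\in[\kappa^{-1},\kappa]$ and $\xi\ge0$ such that
\begin{equation}\label{eq:disp}
(\beta-\nu_1k)(\beta+\nu_2k)+\xi^2=0 .
\end{equation}
\end{theorem}

\begin{proof}
Normalize the solution of \eqref{eq:pencil} by
$\|u\|^2+\langle\eps_{22}^{-1}v,v\rangle=1$. By \eqref{eq:F},
$\Phi(\zeta)=\langle\mathsf F(\zeta)U,U\rangle$ is a quadratic polynomial with real
coefficients and leading coefficient $-1$. We have
\begin{equation}\label{eq:dg}
\bd_\zeta=(\eps_t-\zeta^2)\be_\zeta-\zeta\bg_\zeta,\qquad
\bh_\zeta=\bg_\zeta+\zeta\be_\zeta ,
\end{equation}
and therefore, for real $\zeta$,
\[
\Phi(\zeta)=\langle\bd_\zeta,\be_\zeta\rangle+\langle\bg_\zeta,\bh_\zeta\rangle
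=\langle(\eps_t-\zeta^2)\be_\zeta,\be_\zeta\rangle+\|\bg_\zeta\|^2 .
\]
In particular $\Phi(\pm\kappa^{-1})\ge0$.

Now let $\zeta=\pm\kappa$ and $D=\kappa^2-\eps_t$, so that $0\le D\le\kappa^2$.
Since $\bd_\zeta\perp\bg_\zeta$, \eqref{eq:dg} gives
\[
\kappa\|\bg_\zeta\|^2=|\langle D\be_\zeta,\bg_\zeta\rangle|
\le\kappa\,\|D^{1/2}\be_\zeta\|\,\|\bg_\zeta\| .
\]
Hence $\Phi(\pm\kappa)=\|\bg_\zeta\|^2-\|D^{1/2}\be_\zeta\|^2\le0$. It follows
that $\Phi(\zeta)=-(\zeta-\nu_1)(\zeta+\nu_2)$ with
$\nu_1,\nu_2\in[\kappa^{-1},\kappa]$. By \eqref{eq:pencil},
$k^2\Phi(\beta/k)=\langle\mathsf LU,U\rangle=:\xi^2\ge0$, which is \eqref{eq:disp}.
\end{proof}

\begin{corollary}[A sector for the propagation constants]\label{cor:sector}
No mode has a real $\beta$, and every right-going mode satisfies
\[
Y\ge\kappa^{-1},\qquad X\ge-s_\kappa,\qquad X+\tau^2Y\ge0 .
\]
\end{corollary}

\begin{proof}
With $c_0=(\nu_1+\nu_2)/2$ and $s_0=(\nu_2-\nu_1)/2$, relation \eqref{eq:disp}
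reads $(\beta+s_0k)^2=c_0^2k^2-\xi^2$. Its imaginary part gives
$\beta+s_0k=\pm c_0(tk_r+\imath k_d/t)$ for some $t>0$. Its real part gives
\begin{equation}\label{eq:xi}
\xi^2=c_0^2(1-t^2)(k_r^2+k_d^2/t^2),
\end{equation}
so $t\le1$. The minus sign gives $Y\le-\nu_2<0$. The plus sign gives
\begin{equation}\label{eq:XY}
X=c_0t-s_0\ge-s_\kappa,\qquad Y=c_0/t-s_0\ge\nu_1,
\end{equation}
and
\begin{equation}\label{eq:defect}
X+\tau^2Y=c_0\,\frac{(t-\tau)^2}{t}+\bigl(2\tau c_0-(1+\tau^2)s_0\bigr).
\end{equation}
The last term is nonnegative because $s_0/c_0\le s_\kappa/c_\kappa$.
\end{proof}

\paragraph{An extremal anisotropic filling.}
The extreme values of $\nu_1$ and $\nu_2$ are attained simultaneously by a
constant permittivity.

\begin{proposition}[Biaxial crystal]\label{prop:crystal}
Let $S=(0,w)\times(0,w/\kappa)$ and $\eps=\diag(1,\kappa^2,\kappa^{-2})$. Let
$m\ge1$ be an integer, $p=m\pi/w$ and $\xi^2=(1+\kappa^2)p^2$. Then both roots
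$\beta$ of \eqref{eq:disp} with $\nu_1=\kappa^{-1}$ and $\nu_2=\kappa$ are
propagation constants of modes.
\end{proposition}

\begin{proof}
Take $E_x=\sin py\,\sin\kappa pz$, $H_x=\cos py\,\cos\kappa pz$ and
\[
\be=\left(\frac{-\imath p\cos py\,\sin\kappa pz}{\kappa k+\beta},\
\frac{\imath\kappa p\sin py\,\cos\kappa pz}{\kappa^{-1}k-\beta}\right),\qquad
\bh=\diag(-\kappa,\kappa^{-1})\,\be .
\]
The product of the two denominators is $\xi^2\neq0$. The boundary conditions and
the two equations on the left of \eqref{eq:comp} hold by inspection. Each equation
on the right reduces to
\[
\kappa p^2\left(\frac1{\kappa k+\beta}+\frac1{\kappa^{-1}k-\beta}\right)=k,
\]
that is, to $(1+\kappa^2)p^2=(\kappa k+\beta)(\kappa^{-1}k-\beta)$.
\end{proof}

For these modes the last term of \eqref{eq:defect} vanishes. If $w$ is chosen so
that \eqref{eq:xi} holds with $t=\tau$, we obtain the backward mode
\begin{equation}\label{eq:extremal}
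\beta=-\tau k_r+\imath k_d/\tau ,
\end{equation}
which lies on the boundary of the sector of Corollary~\ref{cor:sector}.

\begin{remark}
Equation \eqref{eq:disp} is the dispersion relation of a convected Helmholtz
equation with Mach number $(\nu_2-\nu_1)/(\nu_2+\nu_1)$. The proofs of
Theorem~\ref{thm:disp} and Proposition~\ref{prop:crystal} also apply to real
$k>0$. They show that in a lossless guide every non-real propagation constant
satisfies $|\Re\beta|\le\frac k2(\sqrt{\eps_+}-\sqrt{\eps_-})$, and that equality
occurs.
\end{remark}

\paragraph{Isotropic fillings.}
In the empty square guide, the modes $\mathrm{TE}_{11}$ and $\mathrm{TM}_{11}$
have the same cut-off. We couple them by a small scalar perturbation. This is the
mechanism described in \cite{Iba}, which we need in a quantitative form that is
uniform in the absorption.

\begin{proposition}[Backward modes at small contrast]\label{prop:iso}
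Let $\chi$ be a real measurable function, $1$-periodic and even in each variable,
with $|\chi|\le1$, $\chi(z,y)=-\chi(y,z)$ and
\[
\gamma:=\int_{(0,1)^2}\chi\,(\cos2\pi y-\cos2\pi z)>0 .
\]
There are real numbers $p_1,p_2$ such that
$\eps_\eta=1+\eta\chi+\eta^2(p_1+p_2\cos2\pi y)$ has the following property. Fix
$A>0$, let $\eta>0$ be small enough, and let $k_r\ge10$ and $k_d\le A\eta^2k_r$.
Then, for some integer $1\le m\le k_r$ and some $\lambda\in[1-5/k_r,1]$, the unit
square with filling $\lambda^2\eps_\eta(my,mz)$ has a right-going mode with
\begin{equation}\label{eq:isoXY}
X=-\lambda\,\frac{\gamma\eta}4\,(1+O(\eta)),\qquad
Y=\lambda\,\frac4{\gamma\eta}\,(1+O(\eta)).
\end{equation}
The bound on $\eta$ and the implied constants depend only on $\chi$ and $A$.
\end{proposition}

\begin{proof}
\textbf{One cell.} Fill the unit square with $\eps_\eta$ and let
$k_0=\sqrt2\,\pi$. We look for a mode with propagation constant
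$\hat\beta=\eta B$ at a wave number $\hat k=(k_0^2+\eta^2K)^{1/2}$, with $B$ and
$K$ bounded. Regard $\mathsf M=\mathsf L-\hat k^2\mathsf F(\hat\beta/\hat k)$ as a
bounded form on
\[
\bigl(V_1\cap H_0(\curl,S)\bigr)\times\bigl(V_2\cap H(\dv,S)\bigr).
\]
This space does not depend on $\eta$ and is compactly embedded in $V_1\times V_2$.
The form is analytic in $(\eta,B,K)$ and Hermitian when these are real. Expand it
as $\mathsf M_0+\eta\mathsf M_1+\eta^2\mathsf M_2+O(\eta^3)$. The form
$\mathsf M_0$ is block diagonal and Fredholm. Since $k_0^2$ is a simple Neumann
eigenvalue and a simple Dirichlet eigenvalue of the square, its kernel is spanned
by $(u,0)$ and $(0,v)$, where
\[
u=\sqrt2\,(\cos\pi y\sin\pi z,\,-\sin\pi y\cos\pi z),\qquad
v=\sqrt2\,(\cos\pi y\sin\pi z,\,\sin\pi y\cos\pi z).
\]
These are unit vectors of $V$. With $C_y=\cos2\pi y$ and $C_z=\cos2\pi z$,
\[
|u|^2=1-C_yC_z,\qquad |\dv v|^2=k_0^2(1-C_y)(1-C_z),\qquad u\cdot v=C_y-C_z .
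\]

The off-diagonal blocks of $\mathsf M$ are $O(\eta^2)$, because $\hat\beta$ and
$\eps_{12}$ are both $O(\eta)$. Thus $\mathsf M_1$ is block diagonal, and it does
not depend on $B,K,p_1,p_2$. Its entries on the kernel are $-k_0^2\int\chi|u|^2$
and $-\int\chi|\dv v|^2$. Both vanish since $\chi(z,y)=-\chi(y,z)$. The Schur
complement of $\mathsf M$ on the kernel is therefore $\eta^2$ times an analytic
$2\times2$ matrix. By \eqref{eq:F}, this matrix at $\eta=0$ is
\[
\begin{bmatrix}
B^2-K+\gamma_1-k_0^2p_1&-\gamma k_0B\\
-\gamma k_0B&B^2-K+\gamma_2-k_0^2(p_1-p_2/2)
\end{bmatrix},
\]
where the real constants $\gamma_1,\gamma_2$ collect the terms quadratic in
$\chi$. Choose $p_1,p_2$ to cancel them. The determinant is then real for real
arguments, and equals $(B^2-K)^2-\gamma^2k_0^2B^2$ at $\eta=0$.

For $B\ne0$, the root $K=B^2+\gamma k_0B$ is simple. Consider a small
neighborhood of the segment
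\[
B=-\gamma k_0/4+\imath s,\qquad |s|\le 8Ak_0/\gamma .
\]
There the implicit function theorem gives an analytic root
$K(\eta,B)=B^2+\gamma k_0B+O(\eta)$, and the $B$-derivative of the remainder is
also $O(\eta)$. By uniqueness, $K$ is real for real $B$. On the segment we
therefore have $\Im K=s\,(\gamma k_0/2+O(\eta))$, and so
\[
\Re\hat k=k_0+O(\eta^2),\qquad \Im\hat k=\tfrac14\gamma\eta^2s\,(1+O(\eta)).
\]
For $s>0$ this gives a mode at wave number $\hat k$ that satisfies
\eqref{eq:isoXY} with $\lambda=1$.

\smallskip\noindent
\textbf{Many cells.} The ratio $\Im\hat k/\Re\hat k$ is continuous in $s$,
vanishes at $s=0$ and exceeds $A\eta^2$ at $s=8Ak_0/\gamma$. We can thus choose
$s>0$ so that $k/\hat k$ is real. Set $m=\lfloor k/\hat k\rfloor$ and
$\lambda=m\hat k/k$. Since $1\le\Re\hat k\le5$, they lie in the stated ranges.
Extend the electric field across the perfectly conducting walls by reflection,
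with odd tangential components and even normal component. As $\eps_\eta$ is even
and periodic, the extension solves
$\nabla\times\nabla\times\bfE=\hat k^2\eps_\eta\bfE$ in $\mathbb R^3$. Then
$\bfE(mx,my,mz)$ is a mode of the stated guide at wave number $k$, with
$\beta=m\hat\beta$. This multiplies $X$ and $Y$ by $\lambda$.
\end{proof}

These fillings oscillate on the scale of the wavelength. The next result shows
that, for a scalar permittivity, only the oscillation on that scale matters. Its
proof uses a quantitative form of the div--curl argument of Murat and Tartar.

\begin{proposition}[H\"older fillings]\label{prop:holder}
Fix $0<\alpha\le1$ and $M,A>0$. Let $\eps$ be scalar, with
\begin{equation}\label{eq:holder}
\tfrac12\le\eps\le2,\qquad
|\eps(\mathbf y)-\eps(\mathbf y')|\le M|\mathbf y-\mathbf y'|^\alpha
\quad(\mathbf y,\mathbf y'\in S).
\end{equation}
If $k_r$ is large and $k_d\le k_r$, every right-going mode with $|X|\le\frac12$
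and $\Im\beta\le Ak_r$ satisfies
\[
Y\,(X+C_1k_r^{-\alpha})\ge\tfrac14 .
\]
The constant $C_1$ and the lower bound on $k_r$ depend only on $\alpha,M,A$.
\end{proposition}

\begin{proof}
Put $\omega=k_r^{-\alpha}$ and $\nu=\beta/k$, so that $|\nu|\le A+1$. For every
value $\eps\in[\frac12,2]$,
\[
|\eps-\nu^2|=\frac{|\sqrt\eps\,k-\beta|\,|\sqrt\eps\,k+\beta|}{|k|^2}
\ge\frac{(\eps-X^2)k_r^2}{|k|^2}\ge\frac18 .
\]
Let $\bd=\eps\be-\nu\bh\in V_1$ and $\bg=\bh-\nu\be=\imath k^{-1}\nabla E_x$. Then
\begin{equation}\label{eq:inverse}
\be=\frac{\bd+\nu\bg}{\eps-\nu^2},\qquad \bh=\frac{\nu\bd+\eps\bg}{\eps-\nu^2}.
\end{equation}
Normalize the mode by $\int_S(|\bd|^2+\eps|\bg|^2)|\eps-\nu^2|^{-2}=1$, so that
these four fields have norm $O(1)$. Testing \eqref{eq:trans} with $\be$ and $\bh$
gives
\[
k^2\langle\eps\be,\be\rangle-k\beta\langle\bh,\be\rangle=|k|^2\|H_x\|^2,\qquad
k^2\|\bh\|^2-k\beta\langle\be,\bh\rangle=|k|^2\|\sqrt\eps\,E_x\|^2 .
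\]
The second identity shows that $\|E_x\|=O(1)$. The imaginary part of their sum is
\begin{equation}\label{eq:energy}
\langle\eps\be,\be\rangle+\|\bh\|^2=(X+Y)\Re\langle\be,\bh\rangle .
\end{equation}

We claim that $\int_S\phi\,\bd\cdot\bar\bg=O(\omega)$ for every real $\phi$ with
$C^{0,\alpha}$ norm $O(1)$. Extend $\phi$ to $\mathbb R^2$ with the same bounds
and mollify it at scale $1/k_r$. The result $\phi_1$ satisfies
$|\phi-\phi_1|=O(\omega)$ and $|\nabla\phi_1|=O(\omega k_r)$. Since
$\bd\perp\nabla(\phi_1E_x)$,
\[
\Bigl|\int_S\phi_1\,\bd\cdot\bar\bg\Bigr|
=|k|^{-1}\Bigl|\int_S\bar E_x\,\bd\cdot\nabla\phi_1\Bigr|=O(\omega),
\]
which proves the claim.

Insert \eqref{eq:inverse} into the two sides of \eqref{eq:energy}. The weights of
the cross terms are uniformly Lipschitz functions of $\eps$, so the claim applies
to them. We obtain $\Re\langle\be,\bh\rangle=\Re\nu+O(\omega)$ and
\[
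\langle\eps\be,\be\rangle+\|\bh\|^2
=\int_S(\eps+|\nu|^2)\frac{|\bd|^2+\eps|\bg|^2}{|\eps-\nu^2|^2}+O(\omega)
\ge\frac12+|\nu|^2-O(\omega).
\]
Finally, $(X+Y)\Re\nu=XY+|\nu|^2$, and $X+Y>0$ by Corollary~\ref{cor:sector} with
$\kappa=\sqrt2$. Hence \eqref{eq:energy} gives
$XY+C_1\omega(X+Y)\ge\frac12-C_1\omega$. The result follows for small $\omega$,
because $|X|\le\frac12$.
\end{proof}

\section{Domain decomposition algorithm}\label{sec:DD}

We use the decomposition of \cite{DTT}. The $N$ subdomains are
$\Omega_l=(x_l^-,x_l^+)\times S$, with $x_l^+-x_l^-=L+2\delta$ and
$x_{l-1}^+-x_l^-=\delta$. The positive parameters $L,\delta,\ell,\sigma$ are
fixed, and all constants may depend on them.

\begin{definition}[Schwarz iteration with PML transmission]
The iterate $\bfE^{n,l}$ solves \eqref{eq:maxwell} in $\Omega_l$. At each end
$x=x_l^\pm$, the difference $\bfE^{n,l}-\bfE^{n-1,l\pm1}$ satisfies the PML
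condition. This means that its tangential electric and magnetic traces are those
of a solution in an adjacent layer of width $\ell$, with the same filling, with
$\partial_x$ replaced by $(1+\imath\sigma)^{-1}\partial_x$, and with a perfectly
conducting end. For the error, $\bfE^{n,0}=\bfE^{n,N+1}=\mathbf 0$.
\end{definition}

\subsection{Transmission conditions and the modal iteration}

In a loaded guide, $\bh$ need not be proportional to $\be$. However, system
\eqref{eq:comp} is invariant under
$(\beta,\be,\bh,E_x,H_x)\mapsto(-\beta,\be,-\bh,-E_x,H_x)$. This symmetry is
enough to recover the iteration matrix of \cite{DTT}. For a right-going mode, put
\[
q=e^{\imath\beta(L+\delta)},\qquad r=e^{\imath\beta(2(1+\imath\sigma)\ell+\delta)} .
\]
With $d_1=2\ell+\delta$, $d_2=2\ell+L+2\delta$ and $\sigma_j=2\sigma\ell/d_j$, we
have $|q|<1$ and
\begin{equation}\label{eq:moduli}
|r|=e^{-d_1(\sigma_1\Re\beta+\Im\beta)},\qquad
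|qr|=e^{-d_2(\sigma_2\Re\beta+\Im\beta)} .
\end{equation}

\begin{proposition}[Per-mode iteration]\label{prop:iter}
If $q^2r^2=1$, the subdomain problems are not uniquely solvable. Otherwise, on the
fields spanned by the mode and its mirror image, the interface data
$(R_1^-,\dots,R_N^-,R_1^+,\dots,R_N^+)$ are iterated by
\[
I_N(\beta)=\begin{bmatrix}P&0\\0&P^*\end{bmatrix}
\begin{bmatrix}b&a\\a&b\end{bmatrix},\qquad
a=\frac{r(1-q^2)}{1-q^2r^2},\qquad b=\frac{q(1-r^2)}{1-q^2r^2},
\]
where $P$ is the lower shift matrix of order $N$.
\end{proposition}

\begin{proof}
These fields have transverse parts $f(x)\be$ and $f'(x)\bh/(\imath\beta)$, where
$f''=-\beta^2f$. At an end of $\Omega_l$, split $f$ into the term $f_{\rm in}$
that decays into $\Omega_l$ and the term $f_{\rm out}$ that decays outward. The
PML condition is the vanishing of
\[
R=f_{\rm in}+e^{2\imath\beta(1+\imath\sigma)\ell}f_{\rm out}.
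\]
Write $f=A^+e^{\imath\beta(x-x_l^-)}+A^-e^{\imath\beta(x_l^+-x)}$ in $\Omega_l$.
Its data at the ends of $\Omega_l$ are
$(R_l^-,R_l^+)=(A^++qrA^-,\,A^-+qrA^+)$. The data that it passes to its neighbors
are $(R_{l+1}^-,R_{l-1}^+)=(qA^++rA^-,\,qA^-+rA^+)$. Eliminating $A^\pm$ gives
the result.
\end{proof}

The limiting convergence factor of \cite{BDKP,DTT} is
\begin{equation}\label{eq:rho}
\rho(\beta)=\max_\pm|b\pm a|=\max_\pm\left|\frac{q\pm r}{1\pm qr}\right|,
\end{equation}
and we set $\rho(\beta)=\infty$ if $q^2r^2=1$.

\begin{lemma}[Size of the limiting factor]\label{lem:rho}
Let $\Im\beta>0$.
\begin{enumerate}
\item[(a)] If $|r|\ge1$, then $\rho(\beta)\ge1$, and the inequality is strict if
$|r|>1$.
\item[(b)] If $|r|<1$, then $\rho(\beta)\le(|q|+|r|)/(1-|qr|)$.
\item[(c)] There is a constant $K_0$ such that $\rho(\beta)<1$ whenever
$\sigma_1\Re\beta\ge-\frac12\Im\beta$ and $|\beta|\Im\beta\ge K_0$.
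\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from
$|q\pm r|^2-|1\pm qr|^2=(1-|q|^2)(|r|^2-1)\pm4\Im q\,\Im r$, and part (b) from
\eqref{eq:rho}. In (c), \eqref{eq:moduli} gives $|r|\le e^{-c|\beta|}$ for some
$c>0$. If $K_0\ge1$, then
\[
\frac{1-|q|}{1+|q|}=\tanh\frac{(L+\delta)\Im\beta}2\ge\tanh\frac{L+\delta}{2|\beta|}.
\]
Since $|\beta|\ge\sqrt{K_0}$, this exceeds $|r|$ when $K_0$ is large. The bound
in (b) is then less than one.
\end{proof}

\subsection{Analysis of the Schwarz algorithm}

\subsubsection{From single modes to general interface data}

The modes of a loaded guide are not orthogonal. We therefore replace modal series
by a functional calculus, as is done for waveguides in \cite{NR}. Since
$\mathsf G\mathsf C=0$, eliminating $\bh$ from \eqref{eq:trans} gives
$\mathsf Z\be=\beta^2\be$, where
\[
\mathsf Z=k^{-2}(k^2-\mathsf G)(k^2\eps_t-\mathsf C)
=k^2\eps_t-\mathsf C-\mathsf G\eps_t
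\]
has domain $\{\be\in D(\mathsf C):\eps_t\be\in D(\mathsf G)\}$. Both factors are
injective because $\Im k^2>0$. Hence the eigenvalues of $\mathsf Z$ are exactly
the numbers $\beta^2$ of the right-going modes, and none lies in $[0,\infty)$.

Let $u$ be the $V_1$ part of $\be$ and $v$ the $V_2$ part of $\eps_t\be$. In these
unknowns, the equation $(\mu+\mathsf C+\mathsf G\eps_t)\be=\phi_1+\phi_2$, with
$\phi_j\in V_j$, is triangular:
\[
(\mu+\mathsf C)u=\phi_1,\qquad
(\mu\eps_{22}^{-1}+\mathsf G)v=\phi_2+\mu\eps_{22}^{-1}\eps_{21}u .
\]
The operators $\mathsf C$ on $V_1$ and $\mathsf G$ on $V_2$ are nonnegative and
self-adjoint, with compact resolvents. For each $\vartheta>0$, the solution
operator is therefore compact, with norm $O(1/|\mu|)$ in
$|\arg\mu|\le\pi-\vartheta$. By a Neumann series, the same holds for
$(\mu-\mathsf Z)^{-1}$ when $|\mu|$ is large. Thus $\mathsf Z$ has discrete
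spectrum, and only finitely many eigenvalues lie outside the sector
$|\arg(-\mu)|<\vartheta$.

Let $\Gamma$ consist of the boundary of
$\{|\arg(-\mu)|<\vartheta,\ |\mu|>\mu_0\}$ and of small circles around the
remaining eigenvalues. Here $\vartheta$ is small, $\mu_0$ is large, and $\Gamma$
avoids the spectrum. For $\psi$ holomorphic at the points $\sqrt\mu$ with $\mu$ on
or inside $\Gamma$, and exponentially decaying there, define
\begin{equation}\label{eq:dunford}
\psi(\mathsf B)=\frac1{2\pi\imath}\int_\Gamma\psi(\sqrt\mu)\,(\mu-\mathsf Z)^{-1}\,d\mu,
\qquad \Im\sqrt\mu>0 .
\end{equation}
The functions $q$ and $r$ are of this kind. So are $a$ and $b$, if no mode has
$q^2r^2=1$. The transverse electric field in $\Omega_l$ is now represented as
$e^{\imath\mathsf B(x-x_l^-)}A^++e^{\imath\mathsf B(x_l^+-x)}A^-$ with
$A^\pm\in V$. Since the calculus is multiplicative, the computation in
Proposition~\ref{prop:iter} gives the iteration operator
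$\mathcal I_N=I_N(\mathsf B)$ on $V^{2N}$. On multiples of a single mode, it acts
as $I_N(\beta)$.

\begin{definition}[Weak scalability]
The iteration is \emph{weakly scalable} if no mode has $q^2r^2=1$ and there are
$\varrho<1$ and $C$ such that $\|\mathcal I_N^n\|\le C\varrho^n$ for all $n$ and
$N$. These two constants may depend on $k$, $S$ and $\eps$.
\end{definition}

\begin{proposition}[Modal criterion]\label{prop:crit}
The iteration is weakly scalable if and only if $\rho(\beta)<1$ for every
right-going mode. In that case one may take any
$\varrho\in(\sup_\beta\rho(\beta),1)$.
\end{proposition}

\begin{proof}
Let $\mathbf 1\in\mathbb C^N$ be the constant vector. On the subdomains
$n<l\le N-n$, the vector $I_N(\beta)^n(\mathbf 1,\pm\mathbf 1)$ agrees with
$(b\pm a)^n(\mathbf 1,\pm\mathbf 1)$. Hence
$\sup_N\|\mathcal I_N^n\|\ge\rho(\beta)^n$, and the condition is necessary.

Conversely, $\rho$ tends to zero along the spectrum, so the condition implies
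$\sup_\beta\rho(\beta)<1$. Given $\varrho$, take $\mu_0$ so large and the circles
so small that $\rho(\sqrt\mu)\le\varrho$ on $\Gamma$. The matrix $I_N(\beta)$ is
the product of a contraction and a normal matrix of norm $\rho(\beta)$. For
$n\ge1$, \eqref{eq:dunford} therefore gives
\[
\|\mathcal I_N^n\|\le\frac{\varrho^{\,n-1}}{2\pi}
\int_\Gamma\rho(\sqrt\mu)\,\|(\mu-\mathsf Z)^{-1}\|\,|d\mu| .
\]
The integral is finite and does not depend on $N$.
\end{proof}

\begin{remark}[The scalar case]
For $\Delta\varphi+k^2\eps(y,z)\varphi=0$ with Dirichlet or Neumann walls, the
same analysis applies with $\mathsf Z=\Delta_{(y,z)}+k^2\eps$. Testing the modal
equation with $\varphi$ gives
$XY=\langle\eps\varphi,\varphi\rangle/\|\varphi\|^2\ge\kappa^{-2}$. No mode is
backward, and Lemma~\ref{lem:rho}(c) gives weak scalability as soon as
$k_d\ge\kappa^2K_0/k_r$, however rough $\eps$ is.
\end{remark}

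\subsubsection{Krylov acceleration}

Apply GMRES with zero initial guess to the interface system
$(\mathrm{Id}-\mathcal I_N)\mathbf R=\mathbf b$ in $V^{2N}$. We say that it
\emph{stalls for $n_0$ steps} if, for some $\mathbf b$, the relative residual is
at least
\[
\tfrac12\bigl(1-e^{-2(L+\delta)k_d/\kappa}\bigr)^{1/2}
\]
at every step $n<n_0$. Statements about GMRES assume that the subdomain problems
are uniquely solvable.

\begin{proposition}[Lower bound for GMRES]\label{prop:gmres}
There is an absolute constant $\Lambda_0$ such that, if a right-going mode has
$\Lambda:=|qr|\ge\Lambda_0$, then GMRES stalls for $\min(N,\sqrt\Lambda)$ steps.
\end{proposition}

\begin{proof}
Inject the mode at the left end of the guide, so that the only nonzero entry of
$\mathbf b$ is $R_1^-=\be$. Let $\mathbf u_1,\dots,\mathbf u_{2N}$ be the standard
basis of $\mathbb C^{2N}$. The relative residual at step $n$ is
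$\|p(I_N(\beta))\mathbf u_1\|$ for a polynomial $p(\zeta)=\sum_{j\le n}p_j\zeta^j$
with $p(1)=1$. Since $|r|\ge\Lambda$, for large $\Lambda$ we have
\[
\Bigl|\frac ab\Bigr|\le\frac3\Lambda,\qquad
\frac1{|b|}=|q|\left|\frac{1-(qr)^{-2}}{1-r^{-2}}\right|\le|q|\,(1+3\Lambda^{-2}).
\]
Let $j\le n<\min(N,\sqrt\Lambda)$. Expanding $I_N(\beta)^j$ in powers of $a$ gives
\[
\|I_N(\beta)^j\mathbf u_1-b^j\mathbf u_{j+1}\|
\le|b|^j\bigl((1+3/\Lambda)^j-1\bigr)\le6\Lambda^{-1/2}|b|^j .
\]
Put $\Sigma^2=\sum_j|p_jb^j|^2$. Two applications of the Cauchy--Schwarz
inequality give
\[
\|p(I_N(\beta))\mathbf u_1\|\ge(1-6\Lambda^{-1/4})\,\Sigma,\qquad
1=|p(1)|\le\Sigma\,\frac{(1+3\Lambda^{-2})^n}{\sqrt{1-|q|^2}} .
\]
For large $\Lambda_0$, the residual is thus at least $\frac12\sqrt{1-|q|^2}$.
Corollary~\ref{cor:sector} gives $|q|\le e^{-(L+\delta)k_d/\kappa}$.
\end{proof}

\subsection{Absorption thresholds}

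We now combine the enclosure of Section~\ref{sec:modal} with the modal criterion.
Define
\[
k_1^*=\frac{2\sigma\ell}{2\ell+\delta}\,\tau^2k_r,\qquad
k_2^*=\frac{2\sigma\ell}{2\ell+L+2\delta}\,\tau^2k_r .
\]

\begin{theorem}[Threshold at a given contrast]\label{thm:main}
Fix $\kappa>1$.
\begin{enumerate}
\item[(a)] Let $k_d>k_1^*$, $Q=e^{-(L+\delta)k_d/\kappa}$ and
$R=e^{-(2\ell+\delta)(k_d-k_1^*)/\kappa}$. For every cross-section and every
filling of contrast $\kappa$,
\[
\sup_\beta\rho(\beta)\le\frac{Q+R}{1-QR}.
\]
In particular, there is $c>0$ such that the iteration is weakly scalable in all
these guides if $k_r$ is large and $k_d\ge k_1^*+e^{-ck_r}$.
\item[(b)] For every $k_r>0$ and $0<k_d\le k_1^*$, there is a width $w$ for which
the iteration is not weakly scalable in the guide of
Proposition~\ref{prop:crystal}.
\item[(c)] Fix the width $w$ of that guide and $\theta<1$. There are $C,c>0$ such
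that the following holds for all large $k_r$. If $0<k_d\le k_1^*-C/k_r$, some
mode has $\rho(\beta)>1$. If $0<k_d\le\theta k_2^*$, GMRES stalls for
$\min(N,e^{ck_r})$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
For $j=1,2$ and every right-going mode,
\begin{equation}\label{eq:key}
\sigma_j\Re\beta+\Im\beta=Y(k_d-k_j^*)+\sigma_jk_r\,(X+\tau^2Y).
\end{equation}

(a) Corollary~\ref{cor:sector}, \eqref{eq:moduli} and \eqref{eq:key} give
$|q|\le Q$ and $|r|\le R$. Lemma~\ref{lem:rho}(b) then gives the bound, which is
less than one if $1-R>2Q$. Let $2c=(L+\delta)\sigma_1\tau^2/\kappa$, so that
$Q\le e^{-2ck_r}$. If $k_d\ge k_1^*+e^{-ck_r}$, then $1-R\ge c'e^{-ck_r}$ with
$c'>0$. This exceeds $2Q$ for large $k_r$, and Proposition~\ref{prop:crit}
applies.

(b) The mode \eqref{eq:extremal} has $X+\tau^2Y=0$. By \eqref{eq:key} and
\eqref{eq:moduli} it has $|r|\ge1$, so $\rho(\beta)\ge1$.

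(c) With $c_0=c_\kappa$, the function $\xi(t)$ in \eqref{eq:xi} decreases from
$\xi(\tau)\ge\sqrt{1-\tau^2}\,k_r$ to $0$ on $[\tau,1]$, and
$|\xi'(t)|\ge\tau k_r$ there. Proposition~\ref{prop:crystal} allows every positive
integer multiple of $\xi_1=\pi\sqrt{1+\kappa^2}/w$ as a value of $\xi$. For large
$k_r$, take the largest multiple not exceeding $\xi(\tau)$. The corresponding
right-going mode has $0\le t-\tau\le\xi_1/(\tau k_r)$. By \eqref{eq:defect} and
\eqref{eq:key}, for $k_d\le k_j^*$ it satisfies
\[
\sigma_j\Re\beta+\Im\beta\le\frac{k_d-k_j^*}\kappa+\frac{C'}{k_r}.
\]
For $j=1$ and $C>\kappa C'$ this gives $|r|>1$, and we use
Lemma~\ref{lem:rho}(a). For $j=2$ it gives $|qr|\ge e^{2ck_r}$ with some $c>0$,
and we use Proposition~\ref{prop:gmres}.
\end{proof}

Part (b) involves no asymptotics, so it also applies to PML parameters that depend
on $k$. Whatever they are, weak scalability over the class requires
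$(2\ell+\delta)k_d>2\tau^2\sigma\ell k_r$. The next two theorems show that the
obstruction is not specific to anisotropic media.

\begin{theorem}[Isotropic fillings of small contrast]\label{thm:iso}
Let $\theta<64/\pi^4=0.657\ldots$ and let $\kappa>1$ be sufficiently close to $1$.
For all large $k_r$ and all $0<k_d\le\theta k_1^*$, there is an isotropic filling
of the unit square, of contrast $\kappa$, for which the iteration is not weakly
scalable.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:iso} with $A=\sigma_1$ and the checkerboard
$\chi=\operatorname{sign}(\cos2\pi y-\cos2\pi z)$. For this choice,
\[
\gamma=2\int_{(0,1)^2}|\sin\pi(y+z)\,\sin\pi(y-z)|=8/\pi^2 .
\]
We have $\kappa^{\pm2}=1\pm4\tau+O(\tau^2)$. Take $\eta=4\tau(1-C\tau)$ with $C$
large. For small $\tau$, the values of $\eps_\eta$ then lie in a compact
subinterval of $(\kappa^{-2},\kappa^2)$. Hence $\lambda^2\eps_\eta(my,mz)$ has
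contrast $\kappa$ when $k_r$ is large. By \eqref{eq:isoXY},
\[
\sigma_1\Re\beta+\Im\beta=Y\bigl(k_d-\gamma^2k_1^*(1+O(\tau))\bigr)<0 .
\]
Thus $|r|>1$ and $\rho(\beta)>1$.
\end{proof}

\begin{theorem}[Threshold at a given regularity]\label{thm:holder}
Fix $0<\alpha\le1$ and $M>0$. There are $C,c>0$ such that the following holds for
all large $k_r$.
\begin{enumerate}
\item[(a)] If $Ck_r^{1-2\alpha}\le k_d\le k_r$, the iteration is weakly scalable
for every cross-section and every scalar filling that satisfies \eqref{eq:holder}.
\item[(b)] If $0<k_d\le ck_r^{1-2\alpha}$, there is a smooth scalar filling of the
unit square that satisfies \eqref{eq:holder} and has a mode with $\rho(\beta)>1$.
If $\alpha<1$, GMRES stalls for $\min\bigl(N,\exp(ck_r^{1-\alpha})\bigr)$ steps
for this filling, with $\kappa=\sqrt2$ in the definition of stalling.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We show that every right-going mode satisfies
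\begin{equation}\label{eq:goal}
\sigma_1\Re\beta\ge-\tfrac12\Im\beta,\qquad |\beta|\Im\beta\ge c'k_rk_d,
\end{equation}
with $c'>0$ depending only on $\sigma_1$. Since $k_rk_d\ge C$,
Lemma~\ref{lem:rho}(c) and Proposition~\ref{prop:crit} then give the result for
large $C$.

Corollary~\ref{cor:sector} with $\kappa=\sqrt2$ gives $X>-\frac12$ and
$Y\ge2^{-1/2}$. Hence \eqref{eq:goal} holds if $X>\frac12$, and also if
$\Im\beta>\sigma_1k_r$. For the remaining modes, Proposition~\ref{prop:holder}
with $A=\sigma_1$ gives $Y(X+\omega_1)\ge\frac14$, where
$\omega_1=C_1k_r^{-\alpha}$. Take $C\ge2\sigma_1C_1^2$, so that
$k_d\ge2\sigma_1\omega_1^2k_r$. Then
\[
X\ge\frac1{4Y}-\omega_1\ge-\omega_1^2Y,
\]
which gives the first inequality in \eqref{eq:goal}. Moreover, $XY\ge\frac18$ or
$\omega_1Y\ge\frac18$. In the first case, $|\beta|\Im\beta\ge k_rk_d/8$. In the
second, $(\Im\beta)^2\ge k_d^2/(64\omega_1^2)\ge\sigma_1k_rk_d/32$.

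(b) Apply Proposition~\ref{prop:iso} with $A=\sigma_2$,
$\chi=\frac12(\cos2\pi y-\cos2\pi z)$ and $\eta=c_1k_r^{-\alpha}$. Here
$\gamma=\frac12$. The resulting filling tends uniformly to $1$ as $k_r\to\infty$.
Its H\"older constant is $O(\eta m^\alpha)=O(c_1)$, so \eqref{eq:holder} holds if
$c_1$ is small. Let $k_d\le\frac12\sigma_2(\gamma\eta/4)^2k_r$, a fixed multiple
of $k_r^{1-2\alpha}$. Then \eqref{eq:isoXY} gives
\[
\sigma_2\Re\beta+\Im\beta\le-c_2\,\eta k_r=-c_1c_2\,k_r^{1-\alpha}
\]
for some $c_2>0$. Hence $|r|>|qr|\ge\exp(d_2c_1c_2k_r^{1-\alpha})>1$. We conclude
with Lemma~\ref{lem:rho}(a) and Proposition~\ref{prop:gmres}.
\end{proof}

\section{Numerical illustration}\label{sec:num}

The numbers in this section are evaluations of the formulas above, and no
discretization is involved. We take $k_r=10$, $L=1$ and $\delta=0.1$, with the two
PMLs and the three nonzero damping levels that appear in \cite{DTT}.
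Table~\ref{tab:contrast} gives the permittivity ratio at which $k_1^*=k_d$. From
this ratio on, Theorem~\ref{thm:main}(b) provides a guide in which weak
scalability fails.

\begin{table}[ht]
\centering
\caption{Approximate ratio $\eps_+/\eps_-=\kappa^4$ at which $k_1^*=k_d$, for
$k_r=10$ and $\delta=0.1$.}
\label{tab:contrast}
\medskip
\begin{tabular}{|l||c|c|c|}
\hline
PML & $k_d=1/k_r$ & $k_d=1$ & $k_d=k_r$\\
\hline
$\ell=0.1$, $\sigma=5$ & $1.55$ & $4.05$ & $137$\\
$\ell=1$, $\sigma=10$ & $1.30$ & $2.28$ & $14.7$\\
\hline
\end{tabular}
\end{table}

\paragraph{An explicit case.}
For $k=10+\imath$, $\ell=0.1$ and $\sigma=5$, the limiting factor computed in
\cite{DTT} for homogeneous isotropic guides is below one for all modes. Keep these
parameters, and take $\eps=\diag(1,4,\frac14)$ in a guide of size
$w\times w/2$ with $w\approx1.142$. The mode \eqref{eq:extremal} occurs with
$m=2$, and $\beta=-\frac{10}3+3\imath$. Then $|r|\approx11.4$ and
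$|q|\approx0.037$, so that $\rho(\beta)\ge(|r|-|q|)/(1+|qr|)>7$.

\paragraph{Overall interpretation.}
The three damping levels $k_d=1/k_r$, $1$ and $k_r$ are, up to constants, the
critical ones for Lipschitz, $C^{0,1/2}$ and merely bounded isotropic fillings. A
stronger PML reduces reflections in an empty guide, but it raises the absorption
that a loaded guide may need. Several questions are not settled here. For GMRES
the lower bound holds only below $k_2^*<k_1^*$, and its exact threshold is not
determined. The optimal constant for isotropic fillings of small contrast is only
located between $64/\pi^4$ and $1$. Finally, we do not know whether one isotropic
filling, independent of $k$, can attain the orders in Theorems~\ref{thm:iso}
and~\ref{thm:holder}.

\end{document}
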